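\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\hs}{h^\star}
\newcommand{\Har}{\operatorname{Har}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\allowdisplaybreaks

\title{Exact Rates and Oracle Efficiency\\ for Bandit PAC Multiclass Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax sample complexity of agnostic $(\eps,\delta)$-PAC multiclass classification with bandit feedback up to universal constants. For $K$ labels and $N\ge K$ hypotheses, it is
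\[
\Theta\left(\frac{\log(N/\delta)}{\eps^2}+\frac K\eps\left(\frac{\log(2+N\eps)}{\log(2+K\eps)}+\log\frac1\delta\right)\right).
\]
The best previous bound was $\widetilde O((1/\eps^2+K/\eps)\log(N/\delta))$, which is therefore suboptimal even with its hidden logarithms removed. We also give a learner that accesses the class only through $O(K\log^3K)$ calls to a weighted ERM oracle and uses $O((1/\eps^2+K\log^{3/2}(K)/\eps)\log(N/\delta))$ samples. Earlier oracle-efficient learners with the same leading term paid an additive $K^9$ or $K^7$. The second result extends to contextual bandits with sparse rewards. The first gives the exact minimax rate for classes of a given Natarajan dimension when the number of labels is large.
\end{abstract}

\section{Introduction}

In \emph{bandit multiclass classification} \citep{kakade}, a learner sees an example, guesses one of $K$ labels, and is told only whether the guess was right. In the agnostic PAC version \citep{daniely}, the examples are i.i.d., and the learner must eventually produce a classifier whose accuracy is within $\eps$ of the best in a class $\calH$ of size $N$. With full labels, this takes $\Theta(\log(N/\delta)/\eps^2)$ samples in the worst case. Uniform guessing reveals one label per $K$ rounds, and so costs $K$ times as much.

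\citet{erez24} discovered that this factor of $K$ can be removed from the leading term. Their main theorem gives a proper learner with sample complexity $O((K^9+1/\eps^2)\log(N/\delta))$ that runs in polynomial time given a weighted empirical risk minimization (ERM) oracle. \citet{erez25} lowered $K^9$ to $K^7$. More recently, \citet{erez26} obtained
\begin{equation}\label{eq:prior}
\widetilde O\left(\left(\frac1{\eps^2}+\frac K\eps\right)\log\frac N\delta\right),
\end{equation}
and showed this to be optimal up to logarithmic factors. Their improvement gives up oracle efficiency. One of their algorithms solves a min-max problem in each round, and the other maintains a weight for every hypothesis.

This leaves two questions:
\begin{enumerate}[label=(\arabic*)]
\item \emph{What is the exact minimax rate? Is it \eqref{eq:prior} without the hidden logarithms?}
\item \emph{Can an oracle-efficient learner avoid the high-degree polynomial in $K$?}
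\end{enumerate}
We answer both.

\subsection{Summary of contributions}

For $2\le K\le N$, define
\[
\Psi(N,K,\eps,\delta)=\frac{\log(N/\delta)}{\eps^2}+\frac K\eps\left(\frac{\log(2+N\eps)}{\log(2+K\eps)}+\log\frac1\delta\right).
\]
\begin{enumerate}[label=(\roman*)]
\item We give a proper learner with sample complexity $O(\Psi)$ (Theorem~\ref{thm:upper}), and prove that every learner needs $\Omega(\Psi)$ samples in the worst case (Theorem~\ref{thm:lower}). The bounds match for all $2\le K\le N$ and all $\eps,\delta<1/64$.

\item We give a proper, oracle-efficient learner with sample complexity
\[
O\left(\left(\frac1{\eps^2}+\frac K\eps\log^{3/2}\min\Big\{K,\frac1\eps\Big\}\right)\log\frac N\delta\right)
\]
(Theorem~\ref{thm:oracle}). In the main theorem of \citet{erez24}, this replaces $K^9$ by $K^2\log^3K$, and replaces $O(K^4\sqrt{\log(N/\delta)})$ oracle calls by $O(K\log^3K)$. The result also covers the sparse contextual bandits of \citet{erez26}.

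\item For classes of Natarajan dimension $d$, the minimax rate is $\Theta(K(d+\log(1/\delta))/\eps)$ whenever $K\ge\eps^{-1-c}$ for a fixed $c>0$ (Theorem~\ref{thm:nat}).
\end{enumerate}

At constant confidence and for $N\ge K^2$, the first result shows that bandit feedback multiplies the minimax rate by
\[
\Theta\left(1+\frac{K\eps}{\log(2+K\eps)}\right).
\]
For large $K\eps$, this is smaller by a factor of $\log(K\eps)$ than \eqref{eq:prior} suggests.

Results (i) and (ii) use different algorithms. The learner in (i) enumerates $\calH$. The learner in (ii) is optimal up to constants when $\eps\le1/(K\log^{3/2}K)$, and up to a power of $\log K$ otherwise. We do not know whether an oracle-efficient learner can attain $O(\Psi)$ for all parameters.

\subsection{Additional related work}

\paragraph{Bandit classification and lists.}
\citet{cohen} use multiplicative weights to learn a short list of candidate labels under full information. \citet{erez26} adapt this idea to rewards that encode the variance of an estimator, and Phase~2 of Algorithm~\ref{alg:main} is a variant of their procedure. Exploring within a shrinking sequence of lists, each formed by a vote, is the ListCascade principle of \citet{hanneke}, who characterize the \emph{realizable} sample complexity up to logarithmic factors. Our Phase~1 is an agnostic cascade that uses a Winnow-type update \citep{littlestone} and shrinks the lists much faster.

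\paragraph{Contextual bandits.}
Exploration distributions with uniformly small variance go back to \citet{dudik} and \citet{agarwal}. The last phase of Algorithm~\ref{alg:main} uses the implicit exploration estimator \citep{kocak,neu}. The fact that it needs good coverage of the comparator alone was exploited in offline learning by \citet{gabbianelli}.

\paragraph{Committee selection.}
The harmonic potential in Section~\ref{sec:oracle} is a discrete counterpart of the log-barrier of \citet{erez24}. It is also the score of proportional approval voting, and our inner loop is a version of the local search of \citet{aziz}. \citet{halpern} run such a search on sampled votes. Our contribution there is a halving scheme that makes the sample size nearly linear in the size of the committee.

\section{Problem Setup}

\paragraph{Bandit multiclass classification.}
Let $\calY=[K]$, let $\calH\subseteq\calY^\calX$ have at most $N$ members, and let $\calD$ be an unknown distribution on $\calX\times\calY$. In round $t$, an independent pair $(x_t,y_t)\sim\calD$ is drawn. The learner sees $x_t$, predicts $\hat y_t$, and observes $\ind{\hat y_t=y_t}$.

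\paragraph{Agnostic PAC model.}
Let $R(h)=\Pr[h(x)=y]$, and let $\hs$ maximize $R$ over $\calH$. An $(\eps,\delta)$-learner with sample complexity $m$ plays $m$ rounds and outputs $\hat h:\calX\to\calY$ such that, for every $\calD$, we have $R(\hat h)\ge R(\hs)-\eps$ with probability at least $1-\delta$. It may be randomized, and it is \emph{proper} if $\hat h\in\calH$. We write $m^\star(N,K,\eps,\delta)$ for the least $m$ such that every class of size at most $N$ has such a learner.\footnote{Assuming $K\le N$ loses nothing. At each $x$, the class uses at most $N$ labels, so a problem with $K>N$ reduces to one with $N$ labels: in Algorithm~\ref{alg:main}, start from $\Lambda_0(x)=\{h(x):h\in\calH\}$ and replace $K$ by $N$.}

\paragraph{Weighted ERM oracle.}
Given triples $(x_i,v_i,\alpha_i)\in\calX\times\calY\times[0,\infty)$, the oracle returns a maximizer of $\sum_i\alpha_i\ind{h(x_i)=v_i}$ over $\calH$. Ties are broken arbitrarily, and a call takes unit time.

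\paragraph{Additional notation.}
Logarithms are natural unless marked otherwise, and $\lambda=\log(N/\delta)$. Let $r_{x,y}(h)=\ind{h(x)=y}$. For a distribution $P$ on $\calH$, let $W_{x,y}(P)=\sum_hP(h)r_{x,y}(h)$, so that $\sum_yW_{x,y}(P)=1$.

For real $\ell\ge1$, an \emph{$\ell$-list} $\Lambda$ assigns to each $x$ a set of at most $\ell$ labels. To \emph{probe} it at $x$, we select each label of $\Lambda(x)$ with probability $1/\ell$ and predict the selected label. With the remaining probability, we predict arbitrarily and discard the feedback. The round is a \emph{hit} if a label was selected and was correct. Given $(x,y)$, a hit has probability exactly $\ind{y\in\Lambda(x)}/\ell$, and it reveals $y$.

\section{Algorithm and Analysis}\label{sec:alg}

Our main upper bound is attained by Algorithm~\ref{alg:main}.

\begin{theorem}\label{thm:upper}
Let $2\le K\le N$ and $\eps,\delta\in(0,1/2]$. Algorithm~\ref{alg:main}, run with parameters $(\eps/53,\delta/6)$, is a proper $(\eps,\delta)$-learner with sample complexity $O(\Psi(N,K,\eps,\delta))$.
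\end{theorem}

\begin{algorithm}[ht]
\caption{Bandit PAC classification at the minimax rate}\label{alg:main}
\begin{algorithmic}
\STATE Parameters: $\eps,\delta$. Set $a_j=(K\eps)^{2^{-j}}$, $\ell_j=a_j/\eps$ and $J=\min\{j\ge0:a_j<64\}$.
\STATE \textbf{Phase 1:} Let $\Lambda_0\equiv\calY$. If $J\ge1$, set $D=\frac{\log(2N\eps)}{\log(K\eps)}+2\log\frac1\delta$.
\FOR{$j=1,\dots,J$}
\STATE $\Lambda_j\leftarrow\textsc{Shrink}(\Lambda_{j-1},a_j,\lceil4^j\ell_{j-1}D/\eps\rceil)$.
\ENDFOR
\STATE \textbf{Phase 2:} Let $Q_1$ be uniform on $\calH$, and let $M_2=\lceil\ell_J\lambda/\eps\rceil$.
\FOR{$t=1,\dots,M_2$}
\STATE Probe the $\ell_J$-list $\Lambda_J$. On a hit, set $g_t(h)=\dfrac{\eps\,r_{x_t,y_t}(h)}{W_{x_t,y_t}(Q_t)+\eps}$. Otherwise set $g_t\equiv0$.
\STATE Update $Q_{t+1}(h)\propto Q_t(h)(1+g_t(h))$.
\ENDFOR
\STATE \textbf{Phase 3:} Let $\hat Q=\frac1{M_2}\sum_{t=1}^{M_2}Q_t$ and $M_3=\lceil\lambda/\eps^2\rceil$.
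\FOR{$t=1,\dots,M_3$}
\STATE Draw $h_t\sim\hat Q$, predict $\hat y_t=h_t(x_t)$, and set $X_t(h)=\dfrac{\ind{h(x_t)=\hat y_t=y_t}}{W_{x_t,\hat y_t}(\hat Q)+\eps}$.
\ENDFOR
\STATE Return $\hat h\in\arg\max_{h\in\calH}\sum_tX_t(h)$.
\end{algorithmic}
\end{algorithm}

\subsection{Overview of algorithmic ideas}

\paragraph{Covering only the best hypothesis.}
The estimates in Phase~3 have a light upper tail for every hypothesis, however poorly it is explored. It therefore suffices to control the bias and variance at $\hs$, and both follow from
\begin{equation}\label{eq:cover}
\E\left[\frac{r_{x,y}(\hs)}{W_{x,y}(\hat Q)+\eps}\right]\le34.
\end{equation}
Phase~2 achieves this in about $\ell\lambda/\eps$ rounds, given an $\ell$-list that misses only $O(\eps)$ of the probability mass on which $\hs$ is correct. The trivial list would give \eqref{eq:prior} without hidden logarithms. Phase~1 supplies a list of size $O(1/\eps)$ at a lower cost.

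\paragraph{Trading list size for learning rate.}
Whenever a correct label has low weight, we multiply the weights of the hypotheses predicting it by a large factor $a$. Each update that involves $\hs$ then gains about $\log a$ in its log-weight, so roughly $\log(N\eps)/\log a$ such updates suffice. The cost is a list of size $a/\eps$. Taking $a=\sqrt{K\eps}$ saves a factor of $\log(K\eps)$, and still makes the next stage of exploration $a$ times cheaper. When we iterate, both the errors and the costs form geometric series.

\subsection{Shrinking a list}

Algorithm~\ref{alg:shrink} carries out one stage of Phase~1.

\begin{algorithm}[ht]
\caption{$\textsc{Shrink}(\Lambda,a,M)$}\label{alg:shrink}
\begin{algorithmic}
\STATE Input: an $\ell$-list $\Lambda$, where $\ell=a^2/\eps$. Let $P_1$ be uniform on $\calH$.
\FOR{$t=1,\dots,M$}
\STATE Probe $\Lambda$.
\IF{the round is a hit and $W_{x_t,y_t}(P_t)<2\eps/a$}
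\STATE Update $P_{t+1}(h)\propto P_t(h)\,a^{r_{x_t,y_t}(h)}$.
\ELSE
\STATE Keep $P_{t+1}=P_t$.
\ENDIF
\ENDFOR
\STATE Return $\Lambda'(x)=\{y:\frac1M\sum_{t=1}^MW_{x,y}(P_t)\ge\eps/a\}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:shrink}
Suppose $\eps\le1/2$, $N\eps\ge1$, $a\ge8$ and $u>0$. Algorithm~\ref{alg:shrink} returns an $(a/\eps)$-list, and with probability at least $1-2e^{-u}$,
\[
\Pr_{(x,y)\sim\calD}\big[\hs(x)=y\in\Lambda(x)\setminus\Lambda'(x)\big]\le\frac{4\ell}M\left(\frac{\log(2N\eps)}{\log a}+2u\right)+\frac{16\eps}{\log a}.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper}}

We need one more lemma, which describes Phase~2. Both lemmas are proved in Appendix~\ref{app:upper}. Every stage and phase uses fresh rounds and is analyzed conditionally on the preceding ones.

\begin{lemma}\label{lem:mw}
With probability at least $1-2\delta$ over Phase~2,
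\[
\E_{(x,y)\sim\calD}\left[\frac{\ind{y\in\Lambda_J(x)}\,r_{x,y}(\hs)}{W_{x,y}(\hat Q)+\eps}\right]\le14.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We show that with parameters $(\eps,\delta)$, the algorithm uses $O(\Psi)$ rounds and has excess error at most $53\eps$ with probability at least $1-6\delta$. Rescaling the parameters changes $\Psi$ by a constant factor.

\emph{Phase 1.} For $1\le j\le J$, we have $a_j\ge8$, $\ell_{j-1}=a_j^2/\eps$ and $N\eps\ge K\eps\ge64$. Apply Lemma~\ref{lem:shrink} to stage $j$ with $u=2^j\log(1/\delta)$. The expression in parentheses then equals $2^jD$, so the bound is at most $4\eps2^{-j}+16\eps/\log a_j$. The failure probabilities sum to at most $2\sum_{j\ge1}\delta^{2^j}\le2\delta$.

If $y\notin\Lambda_J(x)$, then $y\in\Lambda_{j-1}(x)\setminus\Lambda_j(x)$ for some $j$. Also $\sum_{j=1}^J1/\log a_j\le2/\log8<1$. Therefore
\[
\Pr[\hs(x)=y\notin\Lambda_J(x)]\le20\eps.
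\]
These pairs contribute at most $20$ to the left side of \eqref{eq:cover}. By Lemma~\ref{lem:mw}, \eqref{eq:cover} holds with probability at least $1-4\delta$. Assume from now on that it does.

\emph{Phase 3.} Fix $h$ and a pair $(x,y)$, and let $w=W_{x,y}(\hat Q)$. If $r_{x,y}(h)=0$ or $w=0$, then $X_t(h)=0$ on this pair. Otherwise, $e^v\le1/(1-v)$ for $v<1$ gives
\[
\E[e^{\eps X_t(h)}\mid x,y]=1+w\big(e^{\eps/(w+\eps)}-1\big)\le1+\eps.
\]
Hence $\E e^{\eps X_t(h)}\le1+\eps R(h)\le e^{\eps R(h)}$. Let $\bar X(h)$ be the average of the $X_t(h)$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
\[
\bar X(h)\le R(h)+\frac\lambda{\eps M_3}\le R(h)+\eps\qquad\text{for all }h\in\calH.
\]
Next, abbreviating $r=r_{x,y}(\hs)$ and $W=W_{x,y}(\hat Q)$, inequality \eqref{eq:cover} gives
\[
\E X_t(\hs)=\E\frac{rW}{W+\eps}\ge R(\hs)-34\eps,\qquad \E X_t(\hs)^2=\E\frac{rW}{(W+\eps)^2}\le34.
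\]
Since $e^{-v}\le1-v+v^2/2$ for $v\ge0$, we get $\E e^{-\eps X_t(\hs)}\le e^{-\eps(R(\hs)-51\eps)}$. Thus $\bar X(\hs)\ge R(\hs)-52\eps$ with probability at least $1-\delta$. On both events,
\[
R(\hat h)\ge\bar X(\hat h)-\eps\ge\bar X(\hs)-\eps\ge R(\hs)-53\eps.
\]

\emph{Number of rounds.} Since $\ell_J<64/\eps$, we have $M_2+M_3=O(\lambda/\eps^2)$. Phase~1 is empty unless $K\eps\ge64$. In that case $\ell_0=K$ and $\ell_j=\ell_{j-1}/a_j\le\ell_{j-1}/8$ for $j\le J$, so it takes at most
\[
2\sum_{j\ge1}4^j8^{1-j}\frac{KD}\eps=\frac{16KD}\eps=O(\Psi)
\]
rounds.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

We now show that no learner, proper or not, improves on Theorem~\ref{thm:upper} by more than a constant.

\begin{theorem}\label{thm:lower}
For all $2\le K\le N$ and $\eps,\delta\in(0,1/64)$, we have $m^\star(N,K,\eps,\delta)=\Omega(\Psi(N,K,\eps,\delta))$.
\end{theorem}

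The proof uses two lemmas, proved in Appendix~\ref{app:lower}. Both assume $\eps,\delta<1/64$. The first is a standard best-arm argument in the style of \citet{mannor}.

\begin{lemma}\label{lem:conf}
Suppose $K\ge64$, and suppose that $\calH$ realizes all $K$ labels at some point. Then every $(\eps,\delta)$-learner for $\calH$ needs at least $\frac K{17\eps}\log\frac1{4\delta}$ rounds.
\end{lemma}

The second accounts for the ratio of logarithms. Suppose $K\eps\ge2$, and set
\[
G=\lfloor1/(4\eps)\rfloor,\qquad q=\lfloor K/G\rfloor,\qquad n=\lfloor N/G\rfloor.
\]
Then $G\ge\max\{16,1/(8\eps)\}$, $q\ge8$, $q\in[2K\eps,8K\eps]$ and $n\in[2N\eps,8N\eps]$. Identify $Gq$ of the labels with $[G]\times[q]$, viewed as $G$ groups of $q$ labels. On $\calX=[q]^n$, define the class
\begin{equation}\label{eq:hard}
h_{g,w}(x)=(g,x(w)),\qquad g\in[G],\ w\in[n].
\end{equation}

\begin{lemma}\label{lem:groups}
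If $n\ge(q\log G)^{32}$, then every $(\eps,\delta)$-learner for the class \eqref{eq:hard} needs more than $\dfrac{G^2q\log n}{128\log q}$ rounds.
\end{lemma}

The idea is to plant a hypothesis in one group and fill the others with noise of the same total mass. A group looks like noise until it has produced about $\log n/\log q$ correct guesses, and each of these costs $Gq$ rounds. The learner must pay this cost in a constant fraction of the groups.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $\eps,\delta<1/64$, agnostically learning a binary class of VC dimension $d\ge1$ requires $\Omega((d+\log(1/\delta))/\eps^2)$ examples even with full labels \citep[Theorem~5.2]{anthony}. Taking all binary functions on $\lfloor\log_2N\rfloor$ points gives $m^\star=\Omega(\lambda/\eps^2)$. If $K\eps<2$, this is already $\Omega(\Psi)$.

Suppose $K\eps\ge2$. Lemma~\ref{lem:conf}, applied to the $K$ constant functions, gives $m^\star=\Omega(K\log(1/\delta)/\eps)$. The remaining term of $\Psi$ has order
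\[
\frac K\eps\cdot\frac{\log n}{\log q}=\Theta\left(G^2q\,\frac{\log n}{\log q}\right).
\]
If $n\ge(q\log G)^{32}$, Lemma~\ref{lem:groups} supplies it. Otherwise, using $\log z\le\log q+z/q$ with $z=\log G$,
\[
\frac K\eps\cdot\frac{\log n}{\log q}\le\frac{32q}{\eps^2}\left(1+\frac{\log\log G}{\log q}\right)\le\frac{32(2q+\log G)}{\eps^2}=O\left(\frac K\eps+\frac{\log N}{\eps^2}\right),
\]
which is covered by the two bounds already proved.
\end{proof}

The class \eqref{eq:hard} also shows that noise and bandit feedback together can be polynomially harder than either alone. Take $K=\lceil\eps^{-2}\rceil$, constant $\delta$, and $N$ large enough for Lemma~\ref{lem:groups}. With full labels, $O(\eps^{-2}\log N)$ examples suffice. In the realizable bandit problem, $O(K)$ uniform guesses reveal the group. A further $O(q\log(n)/\eps)$ guesses inside it collect enough labels for ERM, so the total is again $O(\eps^{-2}\log N)$. The agnostic bandit problem requires $\Omega(\eps^{-3}\log N/\log(1/\eps))$ rounds.

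\section{An Oracle-Efficient Algorithm}\label{sec:oracle}

In this section we allow general sparse rewards. Each round draws $(x,\rho)\sim\calD$ with $\rho\in[0,1]^K$, and predicting $v$ reveals $\rho(v)$. We set $R(h)=\E\rho(h(x))$ and assume that $\E\sum_v\rho(v)^2\le s$ for a known $s\in[1,K]$. Classification is the case $\rho(v)=\ind{v=y}$ and $s=1$.

\begin{theorem}\label{thm:oracle}
Let $K,N\ge2$ and $\eps,\delta\in(0,1/2]$, and set $b=\log_2\min\{K,s/\eps\}$. Let $L=2^J$ be the largest power of two not exceeding $\max\{2,\min\{K,s/(\eps b^{3/2})\}\}$. Let $M_1=\lceil J^2LK\lambda/s\rceil$, and let $M_2$ be a sufficiently large constant multiple of $(sK/(L\eps^2)+K/\eps)\lambda$. Then Algorithm~\ref{alg:oracle} is a proper $(\eps,\delta)$-learner with sample complexity
\[
O\left(\left(\frac s{\eps^2}+\frac{Kb^{3/2}}\eps\right)\log\frac N\delta\right).
\]
It makes $O(\min\{K,s/\eps\}\,b^3)$ oracle calls and runs in time polynomial in $K$, $1/\eps$ and $\log(N/\delta)$.
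\end{theorem}

For a multiset $A$ of hypotheses, let $c_A(x,v)$ be the number of its members that predict $v$ at $x$. We write $+$ and $-$ for multiset addition and removal, $c_h$ for $c_{\{h\}}$, and use the convention $0/0=0$. A \emph{uniform round} predicts a uniformly random $v$ and records the triple $(x,v,\omega)$, where $\omega=\rho(v)^2$. We omit the arguments $(x,v)$ inside averages.

\begin{algorithm}[ht]
\caption{Low-variance exploration by halving corrections}\label{alg:oracle}
\begin{algorithmic}
\STATE Parameters: $L=2^J$, $M_1$, $M_2$.
\STATE \textbf{Phase 1:} Let $A_0=\emptyset$ and $k_j=L/2^j$.
\FOR{$j=0,\dots,J-1$}
\STATE Play $M_1$ fresh uniform rounds, and let $\hat\E$ denote the average over them.
\STATE Let $B$ consist of $k_j-1$ copies of an arbitrary oracle output.
\LOOP
\STATE Use the oracle to find $h\in\calH$ maximizing $\hat\E[\omega c_h/(1+c_{A_j+B})]$. Call the value $\alpha$.
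\STATE Let $B^+=B+h$. Find $h'\in B^+$ minimizing $\hat\E[\omega c_{h'}/c_{A_j+B^+}]$. Call the value $\beta$.
\STATE If $\alpha-\beta\le\hat\E[\omega]/(JL)$, exit the loop. Otherwise set $B\leftarrow B^+-h'$.
\ENDLOOP
\STATE Set $A_{j+1}=A_j+B$.
\ENDFOR
\STATE \textbf{Phase 2:} For $M_2$ rounds, predict $v_t\sim\pi(\cdot\mid x_t)$, where $\pi(v\mid x)=\dfrac{1+c_{A_J}(x,v)}{K+|A_J|}$.
\STATE Return the oracle's answer on the triples $(x_t,v_t,\rho_t(v_t)/\pi(v_t\mid x_t))$.
\end{algorithmic}
\end{algorithm}

Phase~1 seeks about $L$ hypotheses such that no single further hypothesis improves their coverage much. For $s=1$, a direct union bound over all $L$-tuples would require about $L^2\log N$ labeled examples. With roughly $L\log N$ examples, we can still certify a weaker statement: no \emph{set} of $L/2$ further hypotheses improves coverage much per member. We then add about $L/2$ hypotheses using a fresh sample, certify the same statement for sets of size $L/4$, and continue down to single hypotheses. The resulting guarantee is proved in Appendix~\ref{app:oracle}.

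\begin{lemma}\label{lem:halving}
Phase~1 makes $O(J^3L)$ oracle calls, and $|A_J|\le2L$. With probability at least $1-\delta/2$,
\[
\E\left[\frac{\rho(h(x))^2}{1+c_{A_J}(x,h(x))}\right]\le\frac{156\,s}L\qquad\text{for all }h\in\calH.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
We have $2\le L\le\min\{K,s/\eps\}$, so $1\le J\le b$ and $K+|A_J|\le3K$. In Phase~2, the estimate $\rho_t(v_t)\ind{h(x_t)=v_t}/\pi(v_t\mid x_t)$ has mean $R(h)$ and lies in $[0,3K]$. On the event of Lemma~\ref{lem:halving}, its second moment is at most $468sK/L$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$ the averages of these estimates are within $\eps/2$ of $R(h)$ for all $h$. The output is then $\eps$-optimal.

Since $1/L\le2/K+2\eps b^{3/2}/s$, we have $M_2=O((s/\eps^2+Kb^{3/2}/\eps)\lambda)$. Phase~1 takes $O(J^3LK\lambda/s)$ rounds. If $L=2$, this is $O(K\lambda)$. Otherwise $L\le s/(\eps b^{3/2})$, and it is $O(Kb^{3/2}\lambda/\eps)$. The number of oracle calls follows from Lemma~\ref{lem:halving}. All remaining work consists of evaluating $O(L)$ stored hypotheses on observed examples and computing the displayed averages.
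\end{proof}

\section{Extension to Natarajan Classes}

The Natarajan dimension of $\calH$ \citep{natarajan} is the largest $d$ such that the restriction of $\calH$ to some $d$ points contains a product of $d$ two-element sets. Discretizing such a class costs a factor of $\log(K/\eps)$. When there are many labels, the denominator in $\Psi$ cancels this factor.

\begin{theorem}\label{thm:nat}
Fix $c>0$. Let $d\ge1$, $\eps,\delta\in(0,1/64)$ and $K\ge\eps^{-1-c}$. The minimax sample complexity over classes with $K$ labels and Natarajan dimension $d$ is
\[
\Theta\left(\frac K\eps\Big(d+\log\frac1\delta\Big)\right),
\]
where the constants depend only on $c$.
\end{theorem}

We use the following reduction, under the usual measurability conventions.

\begin{proposition}[{\citealp[Proposition~1]{erez24}}]\label{prop:disc}
A class of Natarajan dimension $d$ has an $(\eps,\delta)$-learner with sample complexity $m_0+m^\star(S,K,\eps/2,\delta/2)$, where
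\[
m_0=O\left(\frac{d\log K\log(1/\eps)+\log(1/\delta)}\eps\right),\qquad S\le\left(\frac{em_0}d\right)^dK^{2d}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:nat}]
The assumption gives $1/\eps\le K$ and $K\eps\ge K^{c/(1+c)}$. Hence $\log(K/\eps)=O(\log(2+K\eps))$. In Proposition~\ref{prop:disc}, we may enlarge $S$ to be at least $K$, and then
\[
\log S=O\big(d\log(K/\eps)+\log(1/\delta)\big)=O\big(d\log(2+K\eps)+\log(1/\delta)\big).
\]
Since $K\eps\ge1$ and $\log(2+K\eps)=O(K\eps)$, every term of $\Psi(S,K,\eps/2,\delta/2)$ is $O(K(d+\log(1/\delta))/\eps)$. So is $m_0$, because $\log^2K=O(K)$. Theorem~\ref{thm:upper} now gives the upper bound.

For the lower bound, take $\calH=[K]^{[d]}$. Lemma~\ref{lem:conf} gives the confidence term. The other term follows from a standard guessing argument \citep[cf.][]{hanneke}. Draw $f\in\calH$ uniformly, and let $x$ be uniform on $[d]$. With probability $4\eps$ a round is \emph{clean} and $y=f(x)$. Otherwise $y$ is uniform.

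Fix $i\in[d]$ and condition on all randomness except $f(i)$. Let $n_i$ be the number of clean rounds at $i$. Consider the run in which all these rounds return negative feedback. Its predictions in these rounds, together with its output at $i$, comprise at most $n_i+1$ labels. If $f(i)$ is none of them, the actual run coincides with this run and $\hat h(i)\ne f(i)$. After $m$ rounds, therefore, $\Pr[\hat h(i)=f(i)]\le(4\eps m/d+1)/K$.

The excess error equals $4\eps\Pr_x[\hat h(x)\ne f(x)]$, so success requires agreement with $f$ on three quarters of the points. Thus $(4\eps m/d+1)/K\ge\frac34(1-\delta)$, and $m\ge Kd/(16\eps)$.
\end{proof}

\appendix

\section{Proofs for Section~\ref{sec:alg}}\label{app:upper}

We use a standard multiplicative concentration bound.

\begin{lemma}\label{lem:conc}
Let $Y_1,\dots,Y_M\in[0,1]$ be adapted to a filtration $(\mathcal F_t)$, and let $\mu_t=\E[Y_t\mid\mathcal F_{t-1}]$. For $\eta\in(0,1]$ and $u>0$, each of the following holds with probability at least $1-e^{-u}$:
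\[
\sum_tY_t\le(1+\eta)\sum_t\mu_t+\frac u\eta,\qquad\qquad\sum_t\mu_t\le(1+\eta)\sum_tY_t+\frac{2u}\eta.
\]
\end{lemma}

\begin{proof}
For real $\theta$, convexity gives $\E[e^{\theta Y_t}\mid\mathcal F_{t-1}]\le\exp((e^\theta-1)\mu_t)$. By Markov's inequality, $\theta\sum_tY_t\le(e^\theta-1)\sum_t\mu_t+u$ with probability at least $1-e^{-u}$. Take $\theta=\pm\eta$, and use $e^\eta-1\le\eta(1+\eta)$ and $1-e^{-\eta}\ge\eta/(1+\eta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shrink}]
The size bound holds because $\sum_yW_{x,y}(P_t)=1$. Let $V$ be the number of hits, and let $U$ be the number of updates in which $\hs(x_t)=y_t$. Define
\[
p_t=\Pr_{(x,y)\sim\calD}\big[\hs(x)=y\in\Lambda(x)\text{ and }W_{x,y}(P_t)<2\eps/a\big].
\]
Given the past, round $t$ counts toward $V$ with probability at most $1/\ell$, and toward $U$ with probability $p_t/\ell$. By Lemma~\ref{lem:conc} with $\eta=1$, with probability at least $1-2e^{-u}$,
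\begin{equation}\label{eq:UV}
V\le\frac{2M}\ell+u,\qquad\frac1\ell\sum_tp_t\le2U+2u.
\end{equation}

The normalizing constant of an update is $1+(a-1)W_{x_t,y_t}(P_t)\le e^{2\eps}$. If $U\ge1$, then just before the last update counted by $U$,
\[
\frac{a^{U-1}e^{-2\eps V}}N\le P_t(\hs)\le W_{x_t,y_t}(P_t)<\frac{2\eps}a.
\]
Thus $U\log a\le\log(2N\eps)+2\eps V$, which also holds when $U=0$. Using \eqref{eq:UV} and $2\eps\le1\le\log a$, we obtain
\begin{equation}\label{eq:U}
U\le\frac{\log(2N\eps)}{\log a}+\frac{4\eps M}{\ell\log a}+u.
\end{equation}

If $y\notin\Lambda'(x)$, then $W_{x,y}(P_t)<2\eps/a$ for at least half of the rounds $t$. The probability in the lemma is therefore at most $\frac2M\sum_tp_t\le\frac{4\ell}M(U+u)$. Substituting \eqref{eq:U} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mw}]
Write $\ell=\ell_J$ and $M=M_2$. Let $V$ be the number of hits, and let $\mu_t$ be the conditional mean of $g_t(\hs)\in[0,1]$ given the past. By Lemma~\ref{lem:conc}, with probability at least $1-2\delta$,
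\[
V\le\frac{2M}\ell+\log\frac1\delta,\qquad\sum_t\mu_t\le2\sum_tg_t(\hs)+2\log\frac1\delta.
\]
The normalizing constant $1+\sum_hQ_t(h)g_t(h)$ is at most $1+\eps$ on a hit and equals $1$ otherwise. Since $1+v\ge e^{v/2}$ on $[0,1]$,
\[
1\ge Q_{M+1}(\hs)\ge\frac1N\exp\Big(\frac12\sum_tg_t(\hs)-\eps V\Big).
\]
It follows that $\sum_tg_t(\hs)\le2\lambda+4\eps M/\ell$, and so $\sum_t\mu_t\le6\lambda+8\eps M/\ell\le14\eps M/\ell$. On the other hand, convexity of $w\mapsto1/(w+\eps)$ gives
\[
\sum_t\mu_t=\frac\eps\ell\sum_t\E_{(x,y)}\left[\frac{\ind{y\in\Lambda_J(x)}r_{x,y}(\hs)}{W_{x,y}(Q_t)+\eps}\right]\ge\frac{\eps M}\ell\,\E_{(x,y)}\left[\frac{\ind{y\in\Lambda_J(x)}r_{x,y}(\hs)}{W_{x,y}(\hat Q)+\eps}\right].
\]
Comparing the two bounds proves the lemma.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
Put all the mass on the given point. For $i\in\{2,\dots,K\}$, consider the label distributions
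\[
p_0(y)=2\eps\ind{y=1}+\frac{1-2\eps}K,\qquad p_i(y)=2\eps\ind{y=1}+4\eps\ind{y=i}+\frac{1-6\eps}K.
\]
The only $\eps$-optimal label is $1$ under $p_0$, and $i$ under $p_i$. We have $1/(2K)\le p_i(y)\le1/2$ for all $y$. The Bernoulli relative entropy satisfies $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$. Hence $\mathrm{kl}(p_0(y),p_i(y))$ is at most $8\eps$ for $y=i$, and at most $64\eps^2/K\le\eps/K$ otherwise.

For a learner that plays $m$ rounds, some $i\ge2$ is predicted at most $2m/K$ times in expectation under $p_0$. By the chain rule, the relative entropy between the transcripts under $p_0$ and $p_i$ is at most $17\eps m/K$. The Bretagnolle--Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $E$ \citep[Theorem~14.2]{lattimore}. Applied to the event that the output label is not $1$, it gives $2\delta\ge\frac12e^{-17\eps m/K}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:groups}]
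Set
\[
p=\frac1{Gq},\qquad\kappa=\frac{\log n}{8\log q},\qquad\tau=\frac\kappa p,\qquad\sigma=n^{1/32}.
\]
The assumption $\sigma\ge q\log G$ gives $\sigma\ge16$, $q\le\sigma$ and $G\le e^\sigma$. Also $\kappa\le2\log\sigma\le\sigma$. Consider a learner that plays $m\le G\tau/16$ rounds, which is the threshold in the lemma. We show that it fails with probability at least $1/4$ on some distribution.

\emph{The distributions.} Under $\calD_0$, the example $x$ is uniform on $[q]^n$, and $y$ is independently uniform on $[G]\times[q]$. To sample from $\calD_{g,w}$, draw from $\calD_0$ and, if $y$ lies in group $g$, replace it by $h_{g,w}(x)$. Given $x$, a prediction $(g,v)$ is correct with probability $p$ under $\calD_0$, and with probability $\ind{x(w)=v}/G$ under $\calD_{g,w}$. Predictions outside group $g$ have the same success probability under both. Let $\PP_0$ and $\PP_{g,w}$ be the laws of the transcript, including the learner's random seed.

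\emph{A neglected group.} Let $T_g$ be the number of predictions in group $g$, and let $V_g$ be the number of those that are correct. Let $F_g$ be the event that $\hat h$ maps more than half of $\calX$ into group $g$. We have $\sum_gT_g\le m$ and $\sum_g\E_0V_g\le pm$, and the events $F_g$ are disjoint. By Markov's inequality,
\[
\sum_g\big(\PP_0[T_g>\tau]+\PP_0[V_g>\kappa]+\PP_0[F_g]\big)\le\frac{2m}\tau+1\le\frac G4.
\]
We can therefore fix $g$ such that the event $E=\{T_g\le\tau,\ V_g\le\kappa\}\cap F_g^c$ has $\PP_0[E]\ge3/4$.

\emph{Likelihood ratios.} Let $Z_t(w)$ be the likelihood ratio of $\PP_{g,w}$ to $\PP_0$ after $t$ rounds, and let $Z_t=\frac1n\sum_wZ_t(w)$, so that $Z_0=1$. These change only in rounds that predict in group $g$. If round $t$ predicts $(g,v)$ and receives feedback $o\in\{0,1\}$, then
\begin{equation}\label{eq:lr}
\begin{split}
Z_t(w)&=Z_{t-1}(w)\left(1+\frac{o-p}{p(1-p)}\cdot\frac{\ind{x_t(w)=v}-1/q}G\right),\\
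Z_t-Z_{t-1}&=\frac{o-p}{p(1-p)}\cdot\frac{\Delta_t(v)}G,
\end{split}
\end{equation}
where
\[
\Delta_t(v)=\frac1n\sum_wZ_{t-1}(w)\Big(\ind{x_t(w)=v}-\frac1q\Big).
\]
The factor multiplying $Z_{t-1}(w)$ is at most $q$ when $o=1$, and at most $1/(1-p)\le e^{2p}$ when $o=0$. Since $q\ge8>e^2$, on $E$ we have
\begin{equation}\label{eq:flat}
Z_t(w)\le q^\kappa e^{2p\tau}\le q^{2\kappa}=n^{1/4}\qquad\text{for all }t\le m\text{ and }w\in[n].
\end{equation}

\emph{The average ratio stays close to one.} Let $E'$ be the event that, for some $t\le m$ and $v\in[q]$, both $\max_wZ_{t-1}(w)\le n^{1/4}$ and $|\Delta_t(v)|>n^{-1/8}$. The first condition is determined by the past, and the coordinates of $x_t$ are independent and uniform given the past. When the first condition holds, $\Delta_t(v)$ is thus a sum of $n$ independent centered terms, each with range at most $n^{-3/4}$. Hoeffding's inequality and a union bound give
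\[
\PP_0[E']\le2mq\,e^{-2n^{1/4}}\le G^2q^2\kappa\,e^{-2\sigma^8}\le e^{5\sigma-2\sigma^8}\le\frac14.
\]
On $E\setminus E'$, inequality \eqref{eq:flat} implies $|\Delta_t(v)|\le n^{-1/8}$ for all $t$ and $v$. Summing the increments in \eqref{eq:lr},
\[
|Z_m-1|\le\frac{n^{-1/8}}G\left(\frac\kappa p+\frac\tau{1-p}\right)\le3q\kappa\,n^{-1/8}\le\frac3{\sigma^2}\le\frac12.
\]
Consequently,
\[
\frac1n\sum_w\PP_{g,w}[F_g^c]=\E_0\big[Z_m\mathbf 1_{F_g^c}\big]\ge\frac12\,\PP_0[E\setminus E']\ge\frac14.
\]

Choose $w$ with $\PP_{g,w}[F_g^c]\ge1/4$. Under $\calD_{g,w}$ we have $R(h_{g,w})=1/G$, whereas on $F_g^c$ we have $R(\hat h)\le1/(2G)+p\le5/(8G)$. With probability at least $1/4$, the excess error is therefore at least $3/(8G)>\eps$.
\end{proof}

\section{Proof of Lemma~\ref{lem:halving}}\label{app:oracle}

\begin{proof}
\emph{Size and oracle calls.} We have $|A_J|\le\sum_{j<J}k_j\le2L$. Let $\Har(i)=1+\frac12+\dots+\frac1i$, with $\Har(0)=0$. During stage $j$, the potential
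\[
\hat\E\big[\omega\big(\Har(c_{A_j+B})-\Har(c_{A_j})\big)\big]
\]
lies between $0$ and $\hat\E[\omega]\Har(L)\le2J\,\hat\E[\omega]$. Adding $h$ raises it by $\alpha$, and removing $h'$ lowers it by $\beta$. Each swap therefore raises it by more than $\hat\E[\omega]/(JL)$. There are at most $2J^2L$ swaps per stage, and hence $O(J^3L)$ oracle calls in total.

\emph{A measure of progress.} Let $\E_{\mathrm u}$ denote expectation over a fresh uniform round, and let $\nu=s/K$, so that $\E_{\mathrm u}\omega\le\nu$. For multisets $A$ and $C$, define
\[
S_A(C)=\E_{\mathrm u}\left[\omega\,\frac{c_C}{c_A+c_C}\right],\qquad\Gamma_j=\max_{|C|=k_j}\frac{S_{A_j}(C)}{k_j}.
\]
Let $\hat S_A(C)$ be the empirical version of $S_A(C)$. The quantity being averaged lies in $[0,1]$. We have $\Gamma_0\le\nu/L$. Since $k_J=1$,
\begin{equation}\label{eq:GJ}
\Gamma_J=\max_h\E_{\mathrm u}\left[\frac{\omega c_h}{1+c_{A_J}}\right]=\frac1K\max_h\E\left[\frac{\rho(h(x))^2}{1+c_{A_J}(x,h(x))}\right].
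\end{equation}
It remains to show that $\Gamma_j$ grows slowly.

\emph{One stage on the sample.} Fix $j<J$, condition on $A=A_j$, and write $k=k_j\ge2$. Let $B,B^+,\alpha,\beta$ have their values at the exit from the loop. Since $|B^+|=k$ and a minimum is at most an average,
\begin{equation}\label{eq:alpha}
\alpha\le\beta+\frac{\hat\E[\omega]}{JL}\le\frac{\hat S_A(B^+)}k+\frac{\hat\E[\omega]}{JL}.
\end{equation}
For any $C$, the count $c_C$ is either zero or at least one, so $c_C/(c_{A+B}+c_C)\le c_C/(1+c_{A+B})$. Writing $c_C=\sum_{h\in C}c_h$ and using the maximality of $\alpha$, we get
\begin{equation}\label{eq:C}
\hat S_{A+B}(C)\le|C|\,\alpha.
\end{equation}

\emph{Passing to the population.} Set $\eta=1/J$, $u=2k\lambda$ and $\xi=\nu/(JL)$. The choice of $M_1$ gives $u/(\eta M_1)\le2k\xi$. By Lemma~\ref{lem:conc}, for fixed multisets each of the following fails with probability at most $(\delta/N)^{2k}$:
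\begin{align*}
\hat\E[\omega]&\le(1+\eta)\nu+2k\xi\le4\nu,\\
\hat S_A(C')&\le(1+\eta)S_A(C')+2k\xi&&(|C'|=k),\\
S_{A+B'}(C)&\le(1+\eta)\hat S_{A+B'}(C)+4k\xi&&(|B'|=k-1,\ |C|=k/2).
\end{align*}
There are at most $1+N^k+N^{3k/2}\le3N^{2k}$ such inequalities. With probability at least $1-3\delta^{2k}$ they hold simultaneously, and in particular for $C'=B^+$ and $B'=B$. Then \eqref{eq:alpha} gives $\alpha\le(1+\eta)\Gamma_j+6\xi$, and \eqref{eq:C} gives
\[
\Gamma_{j+1}\le(1+\eta)\alpha+8\xi\le(1+\eta)^2\Gamma_j+20\xi.
\]

The total failure probability over the stages is at most $3\sum_{k\ge2}\delta^{2k}\le4\delta^4\le\delta/2$. Since $(1+\eta)^{2J}\le e^2$, the recursion yields
\[
\Gamma_J\le e^2\left(\frac\nu L+20J\xi\right)=\frac{21e^2\nu}L\le\frac{156\,s}{KL}.
\]
Together with \eqref{eq:GJ}, this proves the lemma.
\end{proof}

\end{document}
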